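# Empirical Q-Value Iteration versus Q-Learning: The Largest Possible Gaps at High Accuracy

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kalathil, Borkar and Jain proposed empirical Q-value iteration (EQVI) as a non-incremental, and experimentally faster, alternative to Q-learning. We determine how far apart the two methods can be on the same finite discounted MDP with effective horizon $H$. Both methods are synchronous, and each uses the deterministic schedule that is best for the given MDP. We count the samples per state-action pair needed to bring the expected sup-norm error of the last iterate below $\epsilon$ from every initial guess, as $\epsilon\to0$. The sampling noise at the optimum is assumed to be nonzero. We construct an MDP on which Q-learning needs only $O(\log^3H)/\epsilon^2$ samples while EQVI needs $\Omega(H^3/\log^3H)/\epsilon^2$, and we show that the ratio is always $O(H^3)$. In the other direction, the largest factor that EQVI can save is exactly of order $(\log\log H)^2$. With nondecreasing batch sizes, it saves at most an absolute constant factor.

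## 1. Introduction

Watkins's Q-learning [13] suppresses simulation noise by taking many small steps. One can instead average a large batch of simulated transitions and take a full step. This is the phased Q-learning of Kearns and Singh [6]. Kalathil, Borkar and Jain [5], building on [4], studied it under the name *empirical Q-value iteration* (EQVI). They bounded its sample complexity and reported a roughly tenfold speedup over Q-learning with step sizes $k^{-0.6}$. How large can this advantage be when both methods are well tuned? A natural guess is that there is little difference, because one update with $n$ samples should do the work of $n$ steps of size $1/n$.

We answer the question MDP by MDP, for synchronous updates, deterministic schedules and a worst-case initial guess, in the limit of high accuracy. We assume that the noise does not vanish at the optimum. Let $H$ be the effective horizon. In one direction the guess is nearly right: the largest possible saving from EQVI is a factor of order $(\log\log H)^2$. In the other direction it fails badly. EQVI can need nearly $H^3$ times as many samples as Q-learning, whatever its batch sizes, and this exponent is the largest possible.

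As in [5], we read the iteration backward in time. In this picture EQVI moves through the MDP on a deterministic clock, whereas Q-learning moves on a random one. Revealing the random clock to the controller compares the two methods on every MDP. Two delay distributions that the random clock almost completely blurs give the separation. The link between averaged iterations and sums of Bernoulli variables is known from [3], and revealing future randomness to a controller is the idea behind information relaxations [2].

Among earlier results, Li et al. [8] showed that the worst-case sample complexity of Q-learning with constant or rescaled linear step sizes is $H^4/\epsilon^2$, up to logarithms. Their lower bound, like ours, exploits the bias from optimizing over noisy estimates [12]. Zhang et al. [16] studied this bias under ties through a small-step Gaussian limit, and our Gaussian model is of the same kind. Updates with frozen targets, of which EQVI is a synchronous form, are analyzed in [9, 14, 15]. Instance-dependent minimax bounds appear in [7]. We know of no published result that determines either of the two extreme ratios.

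Section 2 contains the definitions and the two theorems. Sections 3 and 4 prove them, and Section 5 lists remaining questions. The Gaussian approximation is justified in the Appendix.

## 2. Preliminaries and Main Results

### 2.1. MDPs

An MDP has finite state and action spaces $\mathbb S$ and $\mathbb A$, a kernel $p$, costs $c(s,a)\in[0,1]$ and a discount factor $\gamma$. Put $H=1/(1-\gamma)$ and $d=|\mathbb S||\mathbb A|$. We write $z$ for a state-action pair and $\|\cdot\|$ for the sup norm. The optimal Q-value $Q^*$ is the fixed point of
$$G(Q)(s,a)=c(s,a)+\gamma\sum_{s'}p(s'|s,a)\min_bQ(s',b).$$
Let $V^*(s)=\min_aQ^*(s,a)$, and let $\mathbb A^*(s)$ be the set of minimizing actions. The noise level at the optimum is given by
$$\sigma(s,a)^2=\gamma^2\operatorname{Var}_{s'\sim p(\cdot|s,a)}V^*(s').$$

**Assumption 2.1.** $H\ge512$, and $\sigma$ is not identically zero.

This assumption is in force throughout. The symbols $\lesssim,\gtrsim,\asymp$ hide absolute constants only. From now on, $O(\cdot)$ and $o(\cdot)$ refer to $\epsilon\to0$ with the MDP fixed, uniformly over schedules.

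### 2.2. Empirical Q-Value Iteration and Q-Learning

A *schedule* is a deterministic list $(\alpha_t,n_t)_{0\le t<K}$ of step sizes $\alpha_t\in(0,1]$ and integer batch sizes $n_t\ge1$. Its *budget* is $N=\sum_tn_t$. **We number updates backward**, so $Q_K\in[0,H]^d$ is the initial guess and $Q_0$ is the output:
$$Q_t=(1-\alpha_t)Q_{t+1}+\alpha_t\widehat G_t(Q_{t+1}),\qquad t=K-1,\dots,0.$$
Here $\widehat G_t$ is $G$ with each $p(\cdot|s,a)$ replaced by the empirical distribution of $n_t$ samples. All samples are independent.

EQVI is the case $\alpha_t\equiv1$, and Q-learning is the case $n_t\equiv1$. A schedule is *$\epsilon$-accurate* if $\mathbb E\|Q_0-Q^*\|\le\epsilon$ for every initial guess.

Let $N_E(\epsilon)$ and $N_Q(\epsilon)$ be the least budgets of $\epsilon$-accurate EQVI and Q-learning schedules. Let $N_E^\uparrow(\epsilon)$ be the least EQVI budget when batch sizes are nondecreasing in real time, that is, $n_0\ge n_1\ge\cdots$. This includes the constant batches of [5]. Schedules may depend on the MDP and on $\epsilon$.

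### 2.3. Main Results

**Theorem 2.1.** *(a) For every MDP,*
$$\limsup_{\epsilon\to0}\frac{N_E(\epsilon)}{N_Q(\epsilon)}\lesssim\min\{H^3,\;Hd\log(dH)\}.$$

*(b) For every $H$ and every even $M\in[2,2H^2]$ there is a two-action MDP with $d\asymp M\log H$, irreducible and aperiodic under every stationary policy, such that*
$$\liminf_{\epsilon\to0}\epsilon^2N_E(\epsilon)\gtrsim\frac{H^3}{\log^3H},\qquad
\limsup_{\epsilon\to0}\epsilon^2N_Q(\epsilon)\lesssim\log^3H+\frac{H^2\log H}{M}.$$
*The second bound is attained with step sizes that are nonincreasing in real time.*

Thus (a) is sharp in both $H$ and $d$, up to a factor of order $\log^6H$. For $M\ge H^2$, the cost of Q-learning is only polylogarithmic in the horizon, while that of EQVI is essentially cubic.

**Theorem 2.2.** *(a) For every MDP,*
$$\limsup_{\epsilon\to0}\frac{N_Q(\epsilon)}{N_E(\epsilon)}\lesssim(\log\log H)^2,\qquad
\limsup_{\epsilon\to0}\frac{N_Q(\epsilon)}{N_E^\uparrow(\epsilon)}\lesssim1.$$

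*(b) For every $H$ there is a two-action MDP (not irreducible) with at most $2H+2$ states such that*
$$\liminf_{\epsilon\to0}\frac{N_Q(\epsilon)}{N_E(\epsilon)}\gtrsim(\log\log H)^2.$$

The idea behind Theorem 2.1(b) is as follows. Two equally good actions lead to the same noisy transition, one favoring even delays and the other odd delays. EQVI evaluates them largely with different batches. It therefore sees a spurious difference, and taking the better of the two adds bias at every decision. Q-learning smooths its estimates in time, which makes the spurious difference exponentially small in the length of the delay.

### 2.4. Comparison with Known Bounds

The sample bounds in [5, 9, 14, 15] are sufficient conditions, and the lower bounds in [15] concern the fitting of a single frozen target. Theorem 2.2(a) is a lower bound for the whole EQVI iteration on each individual MDP. Theorem 2.1(b) exhibits a gap that a comparison of worst-case rates does not reveal.

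**Remark 2.1.** The arXiv text of [5] asserts almost sure convergence to $Q^*$ for a fixed batch size $n$. We do not use this, and it cannot hold under Assumption 2.1. By bounded convergence, the expected one-step conditional variance of a noisy entry would tend both to $0$ and to $\sigma(z)^2/n$. The iterates converge in law, to a limit that can be biased [1].

## 3. Proof of Theorem 2.1

We first replace the iteration by a Gaussian recursion and introduce its backward clock. We then prove part (a) and construct the example. Throughout, $\epsilon$ is small enough in terms of the MDP.

### 3.1. A Gaussian Model

Let $\|x\|_+=\max\{0,\max_zx(z)\}$ and
$$F(x)(s,a)=\gamma\sum_{s'}p(s'|s,a)\max_{b\in\mathbb A^*(s')}x(s',b).$$
This map is a monotone $\gamma$-contraction with $\|F(x)\|_+\le\gamma\|x\|_+$. Its coordinates are convex and positively homogeneous.

Let $\zeta,\zeta_0,\zeta_1,\dots$ be i.i.d. centered Gaussian vectors whose entries are independent, with standard deviations $\sigma(z)$. For a given schedule, our model of $Q^*-Q_t$ is
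$$X_K=0,\qquad X_t=(1-\alpha_t)X_{t+1}+\alpha_tF(X_{t+1})+\alpha_tn_t^{-1/2}\zeta_t. \tag{3.1}$$
Put $W=\mathbb E\|X_0\|_+$ and $\tau_t=\sum_{u<t}\alpha_u$.

Set $\eta=\epsilon^{3/2}$ and $T=\lceil\log^2(1/\epsilon)\rceil$. A schedule is *regular* if $T\le\tau_K<T+1$ and $\alpha_t/n_t\le\eta$ for all $t$. We *regularize* a schedule in two steps:

1. Bring $\tau_K$ into $[T,T+1)$, by deleting the earliest updates or by inserting updates with $\alpha=n=1$ before them.
2. Replace each $n_t$ by $\max\{n_t,\lceil\alpha_t/\eta\rceil\}$.

An EQVI schedule remains an EQVI schedule, now with $K=T$, and monotone batch sizes remain monotone.

**Proposition 3.1.** *For all sufficiently small $\epsilon$:*

*(a) Every regular schedule with $W\le\epsilon/3$ is $\epsilon$-accurate.*

*(b) Regularizing an $\epsilon$-accurate schedule adds at most $o(\epsilon^{-2})$ to its budget and gives $W\le2\epsilon$.*

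The Appendix contains the proof.

**The backward clock.** Define
$$w_{t,u}=\alpha_u\prod_{t\le u'<u}(1-\alpha_{u'}),\qquad
(\mathcal Sx)_t=\sum_{u=t}^{K-1}w_{t,u}x_{u+1},\qquad
Z_t=\sum_{u=t}^{K-1}w_{t,u}n_u^{-1/2}\zeta_u.$$
The sequences $X$ and $Z$, and those on which $\mathcal S$ acts, are zero for $t\ge K$. Unrolling (3.1) gives
$$X=Z+\mathcal SF(X). \tag{3.2}$$

Put $\alpha_t=1/2$ for $t\ge K$. Let $B_t$ be independent Bernoulli$(\alpha_t)$ variables, independent of the $\zeta_t$. Call $t$ a *tick* if $B_t=1$, and write $\bar B_t=\sum_{u<t}B_u$. Let $t_0=0$, and let $t_j-1$ be the position of the $j$th tick. Averaging over ticks only,
$$(\mathcal Sx)_{t_j}=\mathbb E[x_{t_{j+1}}\mid t_0,\dots,t_j]. \tag{3.3}$$

Let $\pi$ be a stationary policy that uses only optimal actions, and let $P^\pi$ be its transition matrix on pairs. Set
$$\Pi_t=\prod_{u<t}\big((1-\alpha_u)I+\alpha_u\gamma P^\pi\big)=\mathbb E(\gamma P^\pi)^{\bar B_t},\qquad
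X^\pi=\sum_{t<K}\alpha_tn_t^{-1/2}\Pi_t\zeta_t.$$
The rows of $\Pi_t$ sum to $\lambda_t=\prod_{u<t}(1-\alpha_u/H)\le e^{-\tau_t/H}$. Since $F(x)\ge\gamma P^\pi x$,
$$X_0=X^\pi+\sum_{t<K}\alpha_t\Pi_t\big(F(X_{t+1})-\gamma P^\pi X_{t+1}\big)\ \ge\ X^\pi. \tag{3.4}$$

**The two methods.** For a finitely supported sequence of vectors, let
$$\Lambda(y_0,y_1,\dots)=y_0+F(y_1+F(y_2+\cdots)).$$
For a finitely supported nonnegative sequence $f$, let $\Psi(f)=\mathbb E\|\Lambda((f_j\zeta_j)_j)\|_+$. For a regular EQVI schedule, $\mathcal S$ is a shift and
$$W=\Psi(f),\qquad f_j=n_j^{-1/2}\mathbf 1\{j<T\}.$$

Our Q-learning schedules will be *block schedules*, specified by integers $b_0,\dots,b_{T-1}\ge2$. Block $k$, counted backward, has $b_k$ steps of size $1/b_k$. The budget is $\sum_kb_k$, and the schedule is regular if every $b_k\ge1/\eta$. The number $J_k$ of ticks in blocks $0,\dots,k-1$ is a sum of independent Bernoulli variables, with $\mathbb EJ_k=k$.

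**Lemma 3.1.** *$\Psi$ is subadditive, positively homogeneous and nondecreasing in each coordinate. The shift $\theta f=(0,f_0,f_1,\dots)$ satisfies $\Psi(\theta f)\le\gamma\Psi(f)$. In particular, the unit sequences $e_j$ satisfy $\Psi(e_j)\le\gamma^j\Psi(e_0)$.*

*Proof.* Each coordinate of $\Lambda$ is convex and positively homogeneous, which gives the first two properties. Extended to signed sequences, $\Psi$ is convex and even in each coordinate, so it is nondecreasing on $[0,\infty)$. The shift bound follows from $\|F(x)\|_+\le\gamma\|x\|_+$. ∎

Let $\mu^\pi=(I-\gamma P^\pi)^{-1}$ and $\omega=\max_\pi\mathbb E\|\mu^\pi\zeta\|>0$, where the maximum is over deterministic optimal policies. This is a variant of the complexity functional of [7].

**Lemma 3.2.** *Every regular schedule with budget $N$ has $W\ge\omega/(4\sqrt N)$. Hence $N_E(\epsilon)$ and $N_Q(\epsilon)$ are at least $(\omega^2/64-o(1))\epsilon^{-2}$.*

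*Proof.* The vector $\bar\zeta=\sum_t\sqrt{n_t/N}\,\zeta_t$ has the law of $\zeta$. Since $\Pi_t-\Pi_{t+1}=\alpha_t\Pi_t(I-\gamma P^\pi)$,
$$\mathbb E[X^\pi\mid\bar\zeta]=N^{-1/2}\sum_{t<K}\alpha_t\Pi_t\bar\zeta=N^{-1/2}(I-\Pi_K)\mu^\pi\bar\zeta.$$
Also $\|\Pi_K\|\le1/2$. By (3.4), symmetry and Jensen's inequality,
$$W\ge\tfrac12\mathbb E\|X^\pi\|\ge\frac{\mathbb E\|\mu^\pi\zeta\|}{4\sqrt N}.$$
The last claim follows from Proposition 3.1(b). ∎

### 3.2. The General Bound

Run EQVI with $n_j=\lceil RH/(H+j)^2\rceil$ for $j<T$, where $R$ is a fixed multiple of $\epsilon^{-2}$. This schedule is regular, has budget at most $2R+T$, and has $f_j\le\sqrt{H/R}\,(1+j/H)$.

Since $\|I-\gamma P^\pi\|\le2$, we have $\Psi(e_0)\le\mathbb E\|\zeta\|\le2\omega$. Lemma 3.1 gives
$$W\le\sum_j\gamma^jf_j\Psi(e_0)\lesssim\omega\sqrt{H^3/R}.$$

For the other bound, let $\Gamma$ be the least number such that $|\zeta_j|\le\Gamma(1+j/H)\sigma$ entrywise for all $j$. A union bound gives $\mathbb P(\Gamma>x)\le4dHe^{-x^2/2}$ for $x\ge1$. Thus $\mathbb E\Gamma\lesssim\sqrt{\log(dH)}$.

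The solution of $x^*=\sigma+F(x^*)$ equals $\mu^\pi\sigma\ge0$ for a policy $\pi$ attaining the maxima in $F(x^*)$. By Cauchy–Schwarz, $x^*(z)$ is at most $\sqrt d$ times the standard deviation of $(\mu^\pi\zeta)(z)$. Hence $\|x^*\|\le2\sqrt d\,\omega$. By monotonicity,
$$\|\Lambda((\sigma\mathbf 1\{i\le j<T\})_j)\|_+\le\gamma^i\|x^*\|.$$
Write $(1+j/H)^2=\sum_{i\le j}g_i$, where $g_0=1$ and $0\le g_i\le2(1+i/H)/H$ for $i\ge1$. Monotonicity and subadditivity of $\Lambda$ give
$$W\le\sqrt{H/R}\;\mathbb E\Gamma\sum_ig_i\gamma^i\|x^*\|\lesssim\omega\sqrt{Hd\log(dH)/R}.$$

So $W\le\epsilon/3$ for some $R\asymp\omega^2\min\{H^3,Hd\log(dH)\}/\epsilon^2$. Proposition 3.1(a) and Lemma 3.2 prove part (a). ∎

### 3.3. An MDP on Which EQVI Is Slow

Let $r=2\lceil4\log_2H\rceil$, so that $r\le H/4$. Let $\nu(k)=2^{-r}\binom rk$. The states are $(i,k)$ with $1\le i\le M$ and $0\le k\le r+1$. The actions are $0$ and $1$.

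- The state $(i,r+1)$ is a *decision state*. Both actions cost $\frac12+\frac14(-1)^i$. Action $a$ leads to $(i,k)$, for $0\le k\le r$, with probability $\nu(k)\big(1+\frac12(-1)^{k+a}\big)$.
- For $1\le k\le r$, both actions lead from $(i,k)$ to $(i,k-1)$.
- From $(i,0)$, both actions lead to a uniformly random decision state.
- Outside decision states, action $0$ costs $\frac12$ and action $1$ costs $1$.

Every stationary policy gives an irreducible chain with cycles of lengths $2$ and $3$, so the chain is aperiodic. The Bellman equation is solved by $V^*(i,r+1)=H/2+(-1)^i/4$ and $V^*=H/2$ elsewhere. Both actions are optimal at decision states, and only action $0$ is optimal elsewhere. We have $\sigma=\gamma/4$ at the pairs $((i,0),a)$, which we call *noisy*, and $\sigma=0$ at all others.

Define the sequences
$$x(i)=X((i,0),0),\qquad Y=\frac1M\sum_i\max_aX((i,r+1),a),$$
$$D(i)=X((i,r+1),0)-X((i,r+1),1).$$
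By (3.2), $X((i,k),0)=(\gamma\mathcal S)^kx(i)$ for $k\le r$, and
$$x(i)=Z((i,0),0)+\gamma\mathcal SY, \tag{3.5}$$
$$D(i)=\sum_k(-1)^k\nu(k)(\gamma\mathcal S)^{k+1}x(i)=2^{-r}\gamma\mathcal S(I-\gamma\mathcal S)^rx(i), \tag{3.6}$$
$$Y=\frac1M\sum_i\Big(\sum_k\nu(k)(\gamma\mathcal S)^{k+1}x(i)+\tfrac12|D(i)|\Big). \tag{3.7}$$

**Proposition 3.2.** *On this MDP, every regular EQVI schedule with budget $N$ has $W\gtrsim(H/r)^{3/2}N^{-1/2}$.*

*Proof.* Here $(\mathcal Sx)_j=x_{j+1}$. Put $y_j=\gamma^j\mathbb EY_j$. The Gaussian model is symmetric in $i$, so (3.5) and (3.7) give
$$y_j=\sum_k\nu(k)y_{j+k+2}+\tfrac12\gamma^j\mathbb E|D_j(1)|.$$
Since $y_j=0$ for $j\ge T$, every $y_j$ is nonnegative. Summing over $j\ge1$,
$$\tfrac12\sum_{j\ge1}\gamma^j\mathbb E|D_j(1)|=\sum_k\nu(k)\sum_{j=1}^{k+2}y_j\le\sum_{j=1}^{r+1}y_j+\sum_k\nu(k)y_{k+2}\le(r+2)W.$$
For the last step, $y_{k+1}=\mathbb EX_0((1,k),0)$ when $k\le r$, and $\sum_k\nu(k)y_{k+2}$ is the average of $\mathbb EX_0((1,r+1),a)$ over $a$.

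The term $\gamma\mathcal SY$ cancels in $x(1)-x(2)$. By (3.6), $D_j(1)-D_j(2)$ is therefore a sum of independent centered Gaussians. Keeping the term $k=r/2$, for which $\nu(k)\gtrsim r^{-1/2}$, we get
$$2\gamma^j\mathbb E|D_j(1)|\ge\gamma^j\mathbb E|D_j(1)-D_j(2)|\gtrsim(r\,n_{j+r/2+1})^{-1/2}\qquad(1\le j\le H).$$
Here we used $\gamma^H\ge1/4$. By convexity, any $\lfloor H\rfloor$ of the numbers $n_j^{-1/2}$ sum to at least $\lfloor H\rfloor^{3/2}N^{-1/2}$. ∎

For Q-learning we use the weighted norm $\|x\|_*^2=\sum_{t<K}\alpha_t\lambda_tx_{t+1}^2$ on real sequences.

**Lemma 3.3.** *If all $\alpha_t\le1/2$, then $\|\gamma\mathcal Sx\|_*\le\sqrt\gamma\,\|x\|_*$ and $\|(I-\gamma\mathcal S)x\|_*\le\sqrt2\,\|x\|_*$.*

*Proof.* Let $x'=\mathcal Sx$, so that $x'_t=(1-\alpha_t)x'_{t+1}+\alpha_tx_{t+1}$. The standard identity for a convex combination reads
$$(x'_t)^2=(1-\alpha_t)(x'_{t+1})^2+\alpha_tx_{t+1}^2-\alpha_t(1-\alpha_t)(x_{t+1}-x'_{t+1})^2.$$
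Multiply by $\lambda_t$, use $\lambda_t(1-\alpha_t)=\lambda_{t+1}-\gamma\alpha_t\lambda_t$, and sum over $t$. This gives
$$\gamma\|x'\|_*^2+\tfrac12\|x-x'\|_*^2\le\|x\|_*^2.$$
Both claims follow, since $I-\gamma\mathcal S=(1-\gamma)I+\gamma(I-\mathcal S)$. ∎

**Proposition 3.3.** *On the same MDP, consider the block schedule*
$$b_k=\Big\lceil\frac{Rr}{(r+k)^2}+\frac{RH}{(H+k)^2}\Big\rceil,$$
*where $R$ is a fixed multiple of $\epsilon^{-2}$. It is regular, has budget at most $4R+T$, and satisfies $W^2\lesssim r(r^2+H^2/M)/R$.*

*Proof.* Regularity and the budget bound are immediate. Let $\pi$ choose uniformly at decision states and choose action $0$ elsewhere. Then, entrywise,
$$0\le F(X_t)-\gamma P^\pi X_t\le\delta_t:=\frac1{2M}\sum_i|D_t(i)|.$$
Telescoping gives $\sum_t\alpha_t\lambda_t\le H$. By (3.4) and Cauchy–Schwarz,
$$W\le\mathbb E\|X^\pi\|+\sqrt H\,\mathbb E\|\delta\|_*. \tag{3.8}$$
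We will also use
$$\sum_{t<K}\alpha_t^2\lambda_t\le\sum_k\frac{e^{-k/H}}{b_k}\lesssim\frac{H^2}R. \tag{3.9}$$

*The first term of (3.8).* Started from $z$, the chain $P^\pi$ first meets a noisy pair within $r+1$ steps, and that pair is determined by $z$. Conditional on its time, each later noisy visit is uniform over $M$ pairs. Thus the row $\Pi_t(z,\cdot)$, restricted to noisy pairs, has Euclidean norm at most $\mathbb P(\bar B_t\le r+1)+\lambda_t/\sqrt M$.

Chernoff's bound gives $\mathbb P(J_k\le r+1)\le e^{-k/8}$ for $k\ge2r+2$. With (3.9),
$$\operatorname{Var}X^\pi(z)\lesssim\sum_k\frac{(r+k)^2}{Rr}\mathbb P(J_k\le r+1)+\frac{H^2}{MR}\lesssim\frac{r^2+H^2/M}R.$$
Since $\log d\lesssim r$, the Gaussian maximal inequality bounds $\mathbb E\|X^\pi\|$ as required.

*The second term.* Put $\hat X_t=\|X_t\|$ and $\hat Z_t=\|Z_t\|$. By (3.2), $\hat X\le\hat Z+\gamma\mathcal S\hat X$. Lemma 3.3 gives $\|\hat X\|_*\le2H\|\hat Z\|_*$. Applying the same lemma to (3.6),
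$$\|\delta\|_*\le2^{-r/2}\|\hat X\|_*\le2H^{-3}\|\hat Z\|_*.$$
For each pair, $\mathbb EZ_t(z)^2\le(1-\alpha_t)\mathbb EZ_{t+1}(z)^2+\alpha_t^2$. Summing as in Lemma 3.3 gives $\gamma\,\mathbb E\|Z(z)\|_*^2\le\sum_{t<K}\alpha_t^2\lambda_t$. By (3.9), $\mathbb E\|\hat Z\|_*\lesssim H\sqrt{d/R}$. Since $d\lesssim H^3$, the second term of (3.8) is $\lesssim R^{-1/2}$. ∎

Propositions 3.1(b) and 3.2 give the lower bound on $N_E$. Propositions 3.1(a) and 3.3, with $R\asymp r(r^2+H^2/M)/\epsilon^2$, give the upper bound on $N_Q$. The $b_k$ are nonincreasing in $k$, so the step sizes are nonincreasing in real time. This proves part (b). ∎

## 4. Proof of Theorem 2.2

### 4.1. Comparison through the Random Clock

The next result bounds the error of Q-learning by the EQVI functional $\Psi$, on any MDP.

**Proposition 4.1.** *Consider a block schedule with $T\ge2H^2$ and $b_k\ge R/(k+1)^2$ for all $k$, where $R>0$. Define*
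$$v_j=\max\{b_k^{-1/2}:|k-j|\le j^{2/3}\}\quad\text{for }j<H^2,$$
*and $v_j=0$ otherwise. Then $W\lesssim\Psi(v)+\Psi(e_0)/\sqrt R$.*

*Proof.* **Step 1: attach the noise to the ticks.** For $u\ge t$, let
$$h_{t,u}=\Big(1+\sum_{t\le u'<u}\frac{\alpha_{u'}}{1-\alpha_{u'}}\Big)^{-1}\le\frac1{1+\tau_u-\tau_t}.$$
This is the probability of no tick in $[t,u)$, divided by the probability of at most one. Define
$$\Xi_j=\sum_{t_j\le u<\min(t_{j+2},K)}h_{t_j,u}\,\alpha_u\zeta_u.$$
Let $\mathcal G_j$ be generated by $t_0,\dots,t_j$ and all the $\zeta_t$. For $u\ge t_j$, we have $u<t_{j+2}$ exactly when $[t_j,u)$ contains at most one tick. Therefore $\mathbb E[\Xi_j\mid\mathcal G_j]=Z_{t_j}$. By (3.2) and (3.3),
$$X_{t_j}=\mathbb E[\Xi_j+F(X_{t_{j+1}})\mid\mathcal G_j].$$
Both $X_{t_j}$ and $\Xi_j$ vanish for $j\ge K$. Since $F$ is monotone and convex, downward induction and Jensen's inequality give
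$$X_{t_j}\le\mathbb E[\Lambda(\Xi_j,\Xi_{j+1},\dots)\mid\mathcal G_j].$$
In particular, $W\le\mathbb E\|\Lambda(\Xi_0,\Xi_1,\dots)\|_+$.

**Step 2: condition on the ticks.** Let $U_j$ be the largest $\sqrt{\alpha_u}$ among the indices in the sum defining $\Xi_j$, or $0$ if that sum is empty. We have
$$\sum_{u\ge t}\alpha_uh_{t,u}^2\le2\sum_{u\ge t}\Big(\frac1{1+\tau_u-\tau_t}-\frac1{1+\tau_{u+1}-\tau_t}\Big)\le2.$$
Given the ticks, $\Xi_j$ thus has the law of $\zeta$ times a number at most $\sqrt2\,U_j$. The $\Xi_j$ with even $j$ use disjoint sets of indices, so they are conditionally independent. The same holds for odd $j$. Splitting into these two families and using Lemma 3.1,
$$W\le2\sqrt2\;\mathbb E\Psi(U).$$

**Step 3: locate the ticks.** If block $k$ meets $[t_j,t_{j+2})$, then the event $\mathcal E_{jk}=\{J_k\le j+1,\ J_{k+1}\ge j\}$ occurs. Call $(j,k)$ *distant* if $k<T$ and $|k-j|>j^{2/3}$. Since $b_k^{-1/2}\le(k+1)/\sqrt R$,
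$$U_j\le v_j+R^{-1/2}\Big((2j+1)\mathbf 1\{j\ge H^2\}+\sum_{k:\,(j,k)\text{ distant}}(k+1)\mathbf 1_{\mathcal E_{jk}}\Big).$$
A distant pair with $\max(j,k)=m$ has $|k-j|\ge m^{2/3}/2$. Chernoff's bounds give
$$\mathbb P(\mathcal E_{jk})\le\exp\Big(-\frac{(|k-j|-1)^2}{2m}\Big).$$
There are at most $2m+1$ such pairs for each $m$. Hence the sum of $(k+1)\mathbb P(\mathcal E_{jk})$ over all distant pairs is bounded by an absolute constant. Also,
$$\sum_{j\ge H^2}(2j+1)\gamma^j\le\sum_j(2j+1)e^{-\sqrt j}\lesssim1.$$
Lemma 3.1 now gives the claim. ∎

### 4.2. The General Bound

Regularize an $\epsilon$-accurate EQVI schedule. Let $(n_j)_{j<T}$ be the result and $N$ its budget. By Proposition 3.1(b) and Lemma 3.2, $N\ge\omega^2/(64\epsilon^2)$, and $N$ is at most $1+o(1)$ times the original budget. Since $f_0\ge N^{-1/2}$,
$$\Psi(e_0)/\sqrt N\le\Psi(f)\le2\epsilon. \tag{4.1}$$

We will choose numbers $\beta_k\ge0$ with $\sum_k\beta_k\lesssim N$, and a number $A\ge1$. We then use the block schedule
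$$b_k=\big\lceil A\beta_k+AN/(k+1)^2\big\rceil.$$
It is regular and has budget $\lesssim AN$. Proposition 4.1 with $R=AN$, together with (4.1), gives
$$W\lesssim\Psi(v)+\epsilon/\sqrt A. \tag{4.2}$$

**Monotone batches.** If $n_0\ge n_1\ge\cdots$, take $\beta_k=n_{\lfloor k/2\rfloor}$. The condition $|k-j|\le j^{2/3}$ implies $k\le2j$, and so $\beta_k\ge n_j$. Thus $v\le f/\sqrt A$. A large absolute constant $A$ gives $W\le\epsilon/3$, which proves the bound for $N_E^\uparrow$.

**Arbitrary batches.** Let $m_1=4$ and $m_{\ell+1}=\lfloor m_\ell^{3/2}\rfloor\ge2m_\ell$. Let $L$ be the least index with $2m_{L+1}\ge H^2$. Then $L\lesssim\log\log H$. Define
$$\beta_k=\sum_{\ell=1}^L\frac1{m_\ell}\sum_{\substack{m_\ell<i<2m_{\ell+1}\\|i-k|\le3m_\ell}}n_i.$$
Each $i$ lies in at most two of the intervals $(m_\ell,2m_{\ell+1})$, so $\sum_k\beta_k\le14N$.

Suppose that $2m_\ell\le j<2m_{\ell+1}$ and $|k-j|\le j^{2/3}$. Then $|k-j|\le2m_\ell$. By the definition of $\beta_k$ and convexity,
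$$\beta_k^{-1/2}\le\Big(\frac1{m_\ell}\sum_{0\le i<m_\ell}n_{j-i}\Big)^{-1/2}\le\frac1{m_\ell}\sum_{0\le i<m_\ell}(\theta^if)_j.$$
On each of these $L$ ranges of $j$, the sequence $\sqrt A\,v$ is therefore dominated by an average of shifts of $f$. For $j<8$, we have $v_j\le15/\sqrt{AN}$.

Lemma 3.1 and (4.1) give $\Psi(v)\lesssim L\epsilon/\sqrt A$. By (4.2), some $A\asymp L^2$ gives $W\le\epsilon/3$. Proposition 3.1(a) completes part (a). ∎

### 4.3. An MDP on Which EQVI Is Faster

The example is a line carrying $L$ periodic groups of noisy states. EQVI can time large batches to match the periods, so that each starting state receives substantial bias from only one group. The random clock of Q-learning cannot resolve the periods, and the biases of all groups add up.

Let $q_\ell=2^{4^\ell}$, and now let $L$ be the largest index with $2q_L^2\le H$. Then $L\ge1$ and $L\asymp\log\log H$. For $1\le\ell\le L$, put
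$$I_\ell=\{q_\ell^2+kq_\ell:0\le k<q_\ell\}.$$
Let $\kappa_j=q_\ell^{-2}$ for $j\in I_\ell$, and $\kappa_j=0$ for all other $j$.

The states are $(i,y)$, with *level* $0\le i\le2q_L^2$ and $y=\pm1$. The two actions are identical. From level $i$, the chain moves to a uniformly random state of level $\min(i+1,2q_L^2)$. The cost at $(i,y)$ is $\frac12+y\kappa_{i-1}$.

Then $V^*(i,y)=H/2+y\kappa_{i-1}$, and $\sigma=\gamma\kappa_i$ at level $i$. In particular, $X$ vanishes at the last level. Put $\bar Z(i)=\frac12\sum_y\max_aZ((i,y),a)$. Since $F(X)$ is constant on each level, (3.2) gives
$$X((i,y),a)=Z((i,y),a)+\sum_{j>i}(\gamma\mathcal S)^{j-i}\bar Z(j). \tag{4.3}$$

**Proposition 4.2.** *On this MDP, $\limsup_{\epsilon\to0}\epsilon^2N_E(\epsilon)\lesssim L$.*

*Proof.* The set $E_\ell=\{j-i:j\in I_\ell,\ 0\le i\le2\sqrt{q_\ell}\}$ has at most $3q_\ell^{3/2}$ elements. For $t<T$, take
$$n_t=\Big\lceil\eta^{-1}+R\sum_\ell\big(q_\ell^{-2}\mathbf 1\{t<2q_\ell^2\}+q_\ell^{-3/2}\mathbf 1\{t\in E_\ell\}\big)\Big\rceil.$$
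This EQVI schedule is regular and has budget at most $5LR+o(\epsilon^{-2})$.

For a noisy level $j$, let $\chi_{t,j}$ be the largest of the four values $|\zeta_t(z)|/\sigma(z)$ at that level. Put
$$\Gamma=\max_\ell\ \max_{0\le i<2q_\ell^2}\ \frac1{q_\ell}\sum_{j\in I_\ell,\,j\ge i}\chi_{j-i,j}.$$
Each expression under the maxima has mean at most $2$ and is a $q_\ell^{-1/2}$-Lipschitz function of independent standard Gaussians. Gaussian concentration gives
$$\mathbb P(\Gamma>2+x)\le\sum_\ell2q_\ell^2e^{-q_\ell x^2/2},$$
so $\mathbb E\Gamma\lesssim1$.

By (4.3), $|X_0((i,y),a)|\le\sum_{j\ge i}\kappa_jn_{j-i}^{-1/2}\chi_{j-i,j}$, where the sum is over noisy levels. The contribution of $I_\ell$ is at most
$$\frac\Gamma{\sqrt R}\times\begin{cases}q_\ell^{-1/4},&i\le2\sqrt{q_\ell},\\1,&2\sqrt{q_\ell}<i<2q_\ell^2,\\0,&i\ge2q_\ell^2.\end{cases}$$
The middle ranges are disjoint because $q_{\ell+1}=q_\ell^4$, and $\sum_\ell q_\ell^{-1/4}\le1$. Thus $W\lesssim R^{-1/2}$. Take $R\asymp\epsilon^{-2}$ and apply Proposition 3.1(a). ∎

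**Proposition 4.3.** *On this MDP, $\liminf_{\epsilon\to0}\epsilon^2N_Q(\epsilon)\gtrsim L^3$.*

*Proof.* Regularize an $\epsilon$-accurate Q-learning schedule, and let $N$ be the resulting budget. Then $W\le2\epsilon$ and $n_t\le\lceil1/\eta\rceil$. It suffices to prove $W\gtrsim L^{3/2}N^{-1/2}$.

**Step 1: late steps are small.** Suppose that $\tau_t<q_L^2/2$ and $\alpha_t>1/2$. By Markov's inequality, some $j<q_L^2$ has $\mathbb P(\bar B_t=j)\ge1/(2q_L^2)$. Take the policy $\pi\equiv0$ and the pairs $z=((q_L^2-j,1),0)$ and $z'=((q_L^2,1),0)$. Then $\Pi_t(z,z')\ge\gamma^j/(4q_L^2)$ and $\sigma(z')>0$.

By (3.4), $W$ is at least a positive MDP-dependent multiple of $\sqrt\eta=\epsilon^{3/4}$. This contradicts $W\le2\epsilon$. Hence $\alpha_t\le1/2$ whenever $\tau_t<q_L^2/2$.

**Step 2: the biases add.** Put $\varsigma_t^2=\sum_{u=t}^{K-1}w_{t,u}^2/n_u$, so that $Z_t(z)$ has standard deviation $\sigma(z)\varsigma_t$. Let $\vartheta_\ell=t_j$, where $j$ is uniform on $I_\ell$ and independent of the ticks.

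The maximum of two independent standard Gaussians has mean at least $1/2$. Take expectations in (4.3) at level $0$, and use (3.3) and $\gamma^H\ge1/4$. This gives
$$W\ge\frac18\sum_\ell q_\ell^{-1}\,\mathbb E\varsigma_{\vartheta_\ell}. \tag{4.4}$$

**Step 3: the clock spreads out.** Fix $\ell$, and write $q=q_\ell$ and $\vartheta=\vartheta_\ell$. Let
$$\mathcal W=\{t\ge1:\tau_{t-1}\ge q^2/2,\ \tau_t\le4q^2\}.$$
If $\vartheta\notin\mathcal W$, one of two deviations occurs. Either a tick count with mean at most $q^2/2+1$ reaches $q^2$, or a tick count with mean in $[4q^2-1,4q^2]$ stays below $2q^2$. Since $q\ge16$, Chebyshev's inequality gives $\mathbb P(\vartheta\in\mathcal W)\ge1/2$.

For $t\in\mathcal W$, Step 1 gives $\operatorname{Var}\bar B_{t-1}\ge q^2/4$. The characteristic function of a sum of independent Bernoulli variables with total variance $V$ has modulus at most $\exp(-2V\sin^2(\phi/2))$ at angle $\phi$. At $\phi=2\pi k/q$ with $|k|\le q/2$, this is at most $e^{-2k^2}$ here.

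By Fourier inversion modulo $q$, $\bar B_{t-1}$ lies in any given residue class with probability at most $2/q$. The event $\vartheta=t$ requires $B_{t-1}=1$ and $\bar B_{t-1}=j-1$, and every $j\in I_\ell$ is a multiple of $q$. Hence
$$\mathbb P(\vartheta=t)\le2\alpha_{t-1}/q^2\qquad(t\in\mathcal W). \tag{4.5}$$

**Step 4: count samples.** For $t\in\mathcal W$, let $\bar n_t$ be the sum of $n_u$ over all $u\ge t$ with $\tau_u<\tau_t+1$. The weights $w_{t,u}$ of these indices sum to at least $1-1/e$. Cauchy–Schwarz gives $\varsigma_t\ge\frac12\bar n_t^{-1/2}$.

Let $N_\ell$ be the sum of $n_u$ over all $u$ with $q^2/2\le\tau_u<4q^2+1$. These ranges are disjoint for different $\ell$, so $\sum_\ell N_\ell\le N$. For fixed $u$, the sum of $\alpha_{t-1}$ over all $1\le t\le u$ with $\tau_t>\tau_u-1$ is at most $2$. By (4.5),
$$\mathbb E[\bar n_\vartheta;\ \vartheta\in\mathcal W]\le4N_\ell/q^2.$$
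Hölder's inequality now gives
$$\mathbb E\varsigma_\vartheta\ge\frac{\mathbb P(\vartheta\in\mathcal W)^{3/2}}{2\,\mathbb E[\bar n_\vartheta;\ \vartheta\in\mathcal W]^{1/2}}\gtrsim\frac q{\sqrt{N_\ell}}.$$
By (4.4) and convexity, $W\gtrsim\sum_\ell N_\ell^{-1/2}\ge L^{3/2}N^{-1/2}$. ∎

Propositions 4.2 and 4.3 give $\liminf_{\epsilon\to0}N_Q(\epsilon)/N_E(\epsilon)\gtrsim L^2$, which is part (b). ∎

## 5. Conclusions

In the high-accuracy setting studied here, replacing small steps by batches saves at most a factor of order $(\log\log H)^2$ in samples, and it can cost a factor of nearly $H^3$. The first order is exact, and the second is exact up to logarithms. This is compatible with the experiments in [5], which count iterations at moderate accuracy against one prescribed step-size sequence.

Our theorems fix the MDP before letting $\epsilon$ tend to zero, and they give no explicit threshold for $\epsilon$. They do not limit the gains available at a fixed accuracy or from a favorable initial guess.

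Both examples have exact ties between actions, so the extreme ratios for MDPs with a unique optimal policy remain to be found. It is also open whether the logarithmic gap in Theorem 2.1 can be closed, and what the corresponding ratios are for asynchronous updates.

## Appendix A

### Proof of Proposition 3.1

We need a deterministic stability estimate and a known strong approximation theorem.

**Lemma A.1.** *Let $\Phi$ be a $\gamma$-contraction. Suppose that $x_K=0$ and*
$$x_t=(1-\alpha_t)x_{t+1}+\alpha_t\Phi(x_{t+1})+\alpha_tg_t.$$
*Let $x'$ satisfy the same equations with $g'$ in place of $g$. Then*
$$\max_t\|x_t-x'_t\|\le2H\max_t\|S_t\|,\qquad\text{where }S_t=\sum_{u=t}^{K-1}\alpha_u(g_u-g'_u).$$

*Proof.* Let $y_K=0$ and $y_t=(1-\alpha_t)y_{t+1}+\alpha_t(g_t-g'_t)$. Then
$$y_t-S_t=(1-\alpha_t)(y_{t+1}-S_{t+1})-\alpha_tS_{t+1},$$
so $\max_t\|y_t\|\le2\max_t\|S_t\|$. The remainder $\rho_t=x_t-x'_t-y_t$ satisfies
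$$\|\rho_t\|\le(1-\alpha_t/H)\|\rho_{t+1}\|+\alpha_t\gamma\|y_{t+1}\|.$$
Thus $\|\rho_t\|\le\gamma H\max_u\|y_u\|$. Finally, $1+\gamma H=H$. ∎

**Lemma A.2** (Sakhanenko [10]; see also [11]). *Independent centered real variables $\xi_1,\dots,\xi_N$ with finite fourth moments can be coupled with independent centered Gaussians $\xi'_1,\dots,\xi'_N$ of the same variances so that*
$$\mathbb E\max_{k\le N}\Big|\sum_{i\le k}(\xi_i-\xi'_i)\Big|^4\lesssim\sum_i\mathbb E\xi_i^4.$$

**Lemma A.3.** *Uniformly over regular schedules and initial guesses, the iteration can be coupled with (3.1) so that $\mathbb E\|Q^*-Q_0-X_0\|=o(\epsilon)$.*

*Proof.* Each update preserves $[0,H]^d$ and contracts by the factor $1-\alpha_t/H$. Changing the initial guess therefore changes the output by at most $He^{-T/H}=o(\epsilon)$. So we may assume $Q_K=Q^*$.

Put $\Delta_t=Q^*-Q_t$, $\widetilde F(x)=Q^*-G(Q^*-x)$ and $\xi_t(Q)=G(Q)-\widehat G_t(Q)$. Then
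$$\Delta_t=(1-\alpha_t)\Delta_{t+1}+\alpha_t\widetilde F(\Delta_{t+1})+\alpha_t\xi_t(Q_{t+1}).$$
In real time, the last terms are martingale differences. Their total second moment is $O(\sum_t\alpha_t^2/n_t)=O(T\eta)$. Lemma A.1 with $\Phi=\widetilde F$ and $g'=0$, together with Doob's inequality, gives
$$\mathbb E\max_t\|\Delta_t\|^2=O(T\eta).$$

Near the origin only optimal actions can attain the minima in $G(Q^*-x)$, so $\widetilde F=F$ there. Both maps are Lipschitz. Hence $\|\widetilde F(x)-F(x)\|$ is at most an MDP-dependent constant times $\|x\|^2$, for all $x$.

Now regard $\Delta$ as a recursion with $\Phi=F$ and input
$$g_t=\xi_t(Q^*)+\big[\xi_t(Q_{t+1})-\xi_t(Q^*)\big]+(\widetilde F-F)(\Delta_{t+1}).$$
For each of the three terms, we bound the expected maximal norm of its $\alpha$-weighted partial sums.

- The third term contributes $O(T^2\eta)$.
- The second is a martingale difference whose entries have conditional variance at most $\|\Delta_{t+1}\|^2/n_t$. By Doob's inequality it contributes $O(T\eta)$.
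- For the first, fix a pair $z$. Each sample of update $t$ contributes an independent centered variable bounded by $H\alpha_t/n_t$. The fourth moments sum to $O(T\eta^3)$. Apply Lemma A.2 independently for each $z$. It couples these partial sums with those of $\alpha_tn_t^{-1/2}\zeta_t$, with expected maximal error $O(T^{1/4}\eta^{3/4})$.

Lemma A.1 gives $\mathbb E\|\Delta_0-X_0\|=O(T^2\eta+T^{1/4}\eta^{3/4})=o(\epsilon)$. ∎

*Proof of Proposition 3.1.* (a) Each entry of $X_0$ is a convex function of $(\zeta_t)_t$ that vanishes at zero. Thus $-X_0$ is bounded above by the value of $X_0$ at the negated noise. By symmetry, $\mathbb E\|X_0\|\le2W$. Lemma A.3 bounds the true error by $2\epsilon/3+o(\epsilon)$.

(b) Inserting updates adds at most $T$ samples. Raising the batch sizes adds at most $\sum_t\alpha_t/\eta\le(T+1)/\eta$. The total is $o(\epsilon^{-2})$.

Consider the one-sided error $\mathbb E\|Q^*-Q_0\|_+$ from the initial guess $0$. Before regularization it is at most $\epsilon$. We follow it through each change.

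- Deleting the earliest updates changes it by at most $He^{-T/H}=o(\epsilon)$.
- Inserting earlier updates replaces the initial guess by a nonnegative vector. All updates are monotone, so this cannot increase it.
- Raising a batch size from $n$ to $n'$ cannot increase it either. Indeed, $Q_t$ is affine in the $t$th empirical kernel, and all later updates are monotone and concave. So $\|Q^*-Q_0\|_+$ is convex in that kernel. The empirical kernel of $n'$ samples is the average of the empirical kernels of its subsets of size $n$, and Jensen's inequality applies.

The regularized schedule therefore has one-sided error at most $\epsilon+o(\epsilon)$. By Lemma A.3, $W\le\epsilon+o(\epsilon)\le2\epsilon$. ∎
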